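\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hc}{\hat{\bm c}}
\newcommand{\hC}{\widehat{\bm C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Stability Proof for Scheduling with Rate Adaptation under Learned Channel/Estimator Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless scheduler that does not know how reliable its channel estimates are can spend a fraction $\gamma$ of its slots on probes, and run a maximum-weight rule on the resulting empirical statistics. Ouyang, Murugesan, Eryilmaz and Shroff proposed such a policy and stated that its stability region is $(1-\gamma)\bm\Lambda$, where $\bm\Lambda$ is the region under known statistics. We give a short derivation of the region, up to its boundary, with stability understood in their sense of convergence in distribution. We assume i.i.d.\ arrivals with finite variance and a positive probability of a slot without arrivals. The region is $(1-\gamma)\bm\Lambda$ when the probing probability does not depend on the channel estimates. When it does, that formula can fail, and our proof gives the correct one. In both cases the region tends to $\bm\Lambda$ as $\gamma\to0$. The proof needs no identification of the optimal rates, no auxiliary randomized policy and no concentration bound for the learned statistics.
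\end{abstract}

\section{Introduction}

Maximum-weight scheduling, introduced by Tassiulas and Ephremides (\cite{TE92,TE93}), weighs each backlog by the service that its user can be expected to receive. When the channel is seen through an imperfect estimator, this expectation depends on the joint statistics of the channel and the estimate. If those statistics must be learned, two difficulties arise: (1) the weights are never exact, and may be badly wrong for a random length of time; (2) the queue lengths no longer form a Markov chain.

In \cite{OMES}, the authors study this problem for a downlink with rate adaptation. Their policy probes in a fraction $\gamma$ of the slots and applies the maximum-weight rule to the empirical statistics in the others. Their main result \cite[Proposition~5]{OMES} states that its stability region is $(1-\gamma)\bm\Lambda$, and hence is arbitrarily close to the full-knowledge region $\bm\Lambda$. The argument shows that the optimal rates are eventually identified, compares by cases the users scheduled under the true and the learned statistics, and transfers a drift inequality from an auxiliary randomized policy. It ends with that inequality, which holds only after a random time. The passage to a limiting distribution and the converse are not given.

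Related policies have been analyzed under other criteria. In \cite{Neely}, the author shows that approximate maximization of the weights preserves negative drift, and bounds the time-averaged backlog under random exploration. In \cite{KAASS}, the authors combine explicit learning with maximum-weight scheduling under switching costs, again with a time-averaged notion of stability. In \cite{YSY,FLW}, the weights are upper confidence bounds, and control of the estimation error leads to explicit bounds on the expected backlog. We seek no such bounds here, and we know of no other proof of the result of \cite{OMES}.

This paper makes two contributions. Both concern i.i.d.\ arrivals with finite variance and a positive probability of a slot without arrivals.
\begin{itemize}
\item We give a short and complete proof. Treating the user and the rate as a single decision, and comparing it directly with the support function of the region, replaces the whole chain of arguments in \cite[Appendix~E]{OMES} by a few lines (Lemma~\ref{lem:drift}). The random learning period is absorbed by raising one threshold, so its length need not be estimated. A coupling then supplies the limiting distribution.
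\item We determine when the formula $(1-\gamma)\bm\Lambda$ holds. The calculation in \cite{OMES} takes a slot to be available for data with probability $1-\gamma$ whatever the estimates are, and in that case we prove the formula as stated. The optimized probing probabilities of \cite{OMES} can depend on the estimates, and a one-user example shows that the formula can then be false. Our proof gives the region for all probing probabilities, including the optimized ones, and confirms that it tends to $\bm\Lambda$.
\end{itemize}

The underlying techniques are known. The tolerance of the drift to approximate maximization is used as in \cite{Neely}. The decomposition at the last visit to a bounded set follows Pemantle and Rosenthal \cite{PR} (see also Hajek \cite{Hajek}). In place of their martingale moment estimates we use a quadratic supermartingale, of a kind familiar from passage-time problems \cite{AIM}. Coupling with a copy whose parameters are frozen comes from the analysis of adaptive Monte Carlo methods by Roberts and Rosenthal \cite{RR}, extended to varying stationary laws in \cite{FMP}. We invoke no result from these papers. The limit theorems that we use are the strong law, the central limit theorem and Foster's criterion.

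Section~2 describes the model, and Section~3 recalls the full-knowledge benchmark. Section~4 presents the learning policy and its stability region. Section~5 concludes, and the appendices contain the remaining proofs.

\section{System Model}

A base station keeps one queue for each of $N$ users and serves at most one user per slot. In slot $t$, user $i$ has a channel state $C_i[t]$, of which the scheduler sees only an estimate $\widehat C_i[t]$. Both count packets and lie in a finite set $\cS$ of nonnegative integers. The pairs $(C_i[t],\widehat C_i[t])$ are i.i.d.\ over time and independent across users, with otherwise arbitrary laws.

If user $i$ is served at rate $r\in\cS$, its service is $D_i[t]=r\,\mathbf 1(r\le C_i[t])$. Users that are not served have $D_i[t]=0$. Starting from any fixed $\bm Q[0]\in\mathbb Z_+^N$, the queues follow
\begin{equation}\label{eq:queue}
Q_i[t+1]=\big[Q_i[t]-D_i[t]\big]^+ +A_i[t].
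\end{equation}
The arrival vectors $\bm A[t]\in\mathbb Z_+^N$ are i.i.d.\ with mean $\bm\lambda$. They are independent of the channels, the estimates and the scheduler's randomization. With $\|\cdot\|$ the Euclidean norm, we assume
\begin{equation}\label{eq:arr}
E\|\bm A\|^2<\infty,\qquad P(\bm A=\bm 0)>0.
\end{equation}
The first condition is implicit in the drift bounds of \cite{OMES}. The second is not stated there. We use it only to obtain aperiodicity and a single recurrent class, and Appendix~B shows that the result is false if it is simply omitted. We write $\cF_t$ for the history before slot $t$.

As in \cite{OMES}, the network is \emph{stable} if every $Q_i[t]$ converges in distribution to a finite random variable. A policy \emph{has stability region} $\mathcal R$ if the network is stable whenever $\bm\lambda+\eps\vec{\bm 1}\in\mathcal R$ for some $\eps>0$, and is not stable whenever $\bm\lambda\notin\mathcal R$. Here $\vec{\bm 1}$ is the all-ones vector. The remaining boundary points are treated neither here nor in \cite{OMES}.

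\section{Known Channel/Estimator Statistics}

\subsection{The Benchmark Region}

The statistics enter only through the table of expected services
\[
w(i,c,r)=r\,P\big(C_i\ge r\,\big|\,\widehat C_i=c\big).
\]
Its \emph{entries} are the triples $a=(i,c,r)$ with $P(\widehat C_i=c)>0$ and $r\in\cS$. Suppose that the scheduler sees the estimate vector $\hc$ and serves user $i$ at rate $r$. The conditional mean of $\bm D[t]$ is then $w(i,\hat c_i,r)\vec{\bm 1}_i$, where $\vec{\bm 1}_i$ is the $i$th coordinate vector. Let $\Delta(\hc)$ be the convex hull of $\bm 0$ and these vectors, over all $i$ and $r$, and put
\[
\bm\Lambda=\sum_{\hc}P(\hC=\hc)\,\Delta(\hc),
\qquad
W(\bm q,\hc)=\max_{i,r}\ q_i\,w(i,\hat c_i,r)\quad(\bm q\ge\bm 0).
\]
The set $\bm\Lambda$ is the network stability region of \cite[Proposition~1]{OMES}. We need only its definition.

\subsection{Scheduling and Rate Allocation from a Table}

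The maximum-weight rule can be run on any table $u$ in place of $w$.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Rule $\Psi(u)$}, for queue vector $\bm q$ and estimate vector $\hc$

\smallskip
(1) Give each user $i$ a rate $R_i$ that maximizes $u(i,\hat c_i,r)$ over $r\in\cS$.

(2) Serve, at its assigned rate, a user $i$ that maximizes $q_i\,u(i,\hat c_i,R_i)$.

\smallskip
Ties are resolved by any fixed, possibly randomized, choice from the set of maximizers.
}}
\medskip

Two properties of this rule will be used. First, the selected user and rate maximize the score $q_i\,u(i,\hat c_i,r)$ over all pairs $(i,r)$. Second, for each $\bm q\in\mathbb Z_+^N$, the rule depends on $u$ only through finitely many signs $\sgn(k\cdot u)$, where the $k$ are integer vectors and $\sgn 0=0$.

\section{Learned Channel/Estimator Statistics}

\subsection{The Learning and Scheduling Policy}

Fix $\gamma\in(0,1)$ and numbers $x^i_c\in(0,1]$ such that
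\begin{equation}\label{eq:budget}
\sum_c P(\widehat C_i=c)\,x^i_c=\gamma\qquad\text{for every user } i.
\end{equation}
One choice is $x^i_c=\gamma$. The optimized choice of \cite{OMES} maximizes the smallest term of each sum. Our analysis applies to every choice.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Learning policy of \cite{OMES}}, in slot $t$ with estimate vector $\hc$

\smallskip
(1) With probability $x^i_{\hat c_i}/N$, select user $i$ for a probe. Draw $r$ uniformly from $\cS$, and record $r\,\mathbf 1(r\le C_i[t])$ as a sample of the entry $(i,\hat c_i,r)$.

(2) If no user is selected, apply $\Psi(\hat w_t)$. Here $\hat w_t(a)$ is the average of the samples of $a$ recorded before slot $t$, or a fixed initial value if there are none.
}}
\medskip

Given $\hc$, the probability of a probe is $e(\hc)=\frac1N\sum_i x^i_{\hat c_i}$, and $E[e(\hC)]=\gamma$. Following the analysis in \cite{OMES}, we count no service in a probing slot. The other convention is covered at the end of this section.

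The next lemma describes the learned table. Its second part is needed because exact ties between true scores are decided by the estimation error, however small that error becomes.

\begin{lemma}\label{lem:learn}
(i) $\hat w_t\to w$ almost surely.

(ii) There is a Gaussian vector $Z$ such that, as $t\to\infty$,
\[
\sgn(k\cdot\hat w_{t+j})\ \longrightarrow\ \lim_{\tau\downarrow0}\,\sgn\big(k\cdot(w+\tau Z)\big)
\]
in distribution, jointly for any finite collection of integer vectors $k$ and shifts $j\ge0$.
\end{lemma}

\begin{proof}
For $a=(i,c,r)$, let $J_a[t]$ indicate that slot $t$ samples $a$, and put $Y_a[t]=J_a[t]\big(r\,\mathbf 1(r\le C_i[t])-w(a)\big)$. Probing ignores the queues and the table, so the bounded vectors $(J[t],Y[t])$ are i.i.d. They satisfy $EJ_a>0$, $EY_a=0$, and $Y_aY_b=0$ for $a\ne b$. Once $a$ has been sampled,
\[
\hat w_t(a)-w(a)=\sum_{s<t}Y_a[s]\Big/\sum_{s<t}J_a[s].
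\]
The strong law gives (i). By the central limit theorem, $Z_t=\sqrt t\,(\hat w_t-w)$ converges in distribution to a centered Gaussian $Z$ with independent coordinates of variance $EY_a^2/(EJ_a)^2$. A fixed shift of $t$ changes both sums by bounded amounts, so $Z_{t+j}-Z_t\to0$ in probability.

If $k\cdot w\ne0$, both signs in (ii) eventually equal $\sgn(k\cdot w)$. If $k\cdot w=0$ and $k\cdot Z$ has variance zero, then $k$ involves only entries with $Y_a=0$ almost surely, and both signs are eventually $0$. For every other $k$, the two signs are those of $k\cdot Z_{t+j}$ and $k\cdot Z$. Since then $k\cdot Z\ne0$ almost surely, the continuous mapping theorem gives (ii).
\end{proof}

\subsection{Illustration of the Cost of Probing}\label{sec:example}

The throughput lost to probing depends on which slots are probed. Take one user with $\cS=\{0,1\}$, $\widehat C=C$ and $P(C=1)=0.2$, and let $\gamma=0.2$. Then $(1-\gamma)\bm\Lambda=[0,0.16]$. The optimized choice makes both terms in \eqref{eq:budget} equal to $0.1$, so $x_0=1/8$ and $x_1=1/2$. Half of the useful slots are probed, and the mean service is at most $0.1$. Even if successful probes delivered packets, they would add only $0.05$, since half of them use rate $0$. Under either convention the queue grows linearly at $\lambda=0.155$. Thus \cite[Proposition~5]{OMES} does not hold as printed for the optimized probabilities.

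\subsection{Stability Region}

The example suggests discounting each estimate vector by its own probing probability.

\begin{proposition}\label{prop:main}
In the model of Section~2, the learning policy has stability region
\[
\bm\Lambda_x=\sum_{\hc}P(\hC=\hc)\,\big(1-e(\hc)\big)\,\Delta(\hc).
\]
\end{proposition}

\textit{Proof Outline:} The maximum of $\bm\beta\cdot\bm v$ over $\Delta(\hc)$ is $W(\bm\beta^+,\hc)$, where $\bm\beta^+$ is the coordinatewise positive part. Hence, for all $\bm\beta\in\mathbb R^N$,
\begin{equation}\label{eq:h}
\max_{\bm v\in\bm\Lambda_x}\bm\beta\cdot\bm v=h(\bm\beta^+),
\qquad\text{where}\quad
h(\bm q)=E\big[(1-e(\hC))\,W(\bm q,\hC)\big].
\end{equation}
The mean $\bm q$-weighted service never exceeds $h(\bm q)$, which gives instability outside $\bm\Lambda_x$. At queue vector $\bm q$, an accurate table nearly attains $h(\bm q)$, which gives negative drift inside $\bm\Lambda_x$. Only finitely many slots have an inaccurate table, so the queue lengths are tight. Finally, over a late window of fixed length they agree, with high probability, with a Markov chain whose table is frozen, and this yields the limiting distribution. Appendix~A gives the full proof.

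\medskip
The conclusions of \cite{OMES} now follow in every case in which they are true.

\begin{corollary}
(i) If $e(\hc)=\gamma$ for all $\hc$, in particular if $x^i_c=\gamma$ for all $i$ and $c$, then $\bm\Lambda_x=(1-\gamma)\bm\Lambda$. In general, this equality holds if and only if $\Cov\big(e(\hC),W(\bm q,\hC)\big)=0$ for all $\bm q\ge\bm 0$.

(ii) Let $p$ be the smallest positive value of $P(\widehat C_i=c)$. For $\gamma<p$ and every choice of $x$,
\[
(1-\gamma/p)\,\bm\Lambda\subseteq\bm\Lambda_x\subseteq\bm\Lambda .
\]
In particular, $\bm\Lambda_x$ tends to $\bm\Lambda$ as $\gamma\to0$.
\end{corollary}

\begin{proof}
Compact convex sets are equal exactly when their support functions are equal, and the covariance in (i) is $(1-\gamma)E[W(\bm q,\hC)]-h(\bm q)$. For (ii), \eqref{eq:budget} gives $0\le e(\hc)\le\gamma/p$, and each $\Delta(\hc)$ is convex and contains $\bm 0$.
\end{proof}

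If successful probes do remove packets, they contribute the mean service $b_i=\sum_{c,r}E[J_{(i,c,r)}]\,w(i,c,r)$ to user $i$, whatever the queues and the table. The proof in Appendix~A then applies with $h(\bm q)+\bm q\cdot\bm b$ in place of $h(\bm q)$. It gives the region $\{\bm\lambda\ge\bm 0:\ \bm\lambda\le\bm b+\bm v\text{ for some }\bm v\in\bm\Lambda_x\}$.

\section{Conclusion}

For i.i.d.\ arrivals satisfying \eqref{eq:arr}, we determined the stability region of the learning policy of \cite{OMES}, up to its boundary. The region is $(1-\gamma)\bm\Lambda$ when the probing probability does not depend on the estimates. It can differ from this set otherwise, but it always tends to $\bm\Lambda$ as $\gamma\to0$. Tightness of the queues requires nothing of the learned table except that it converges to the true one. The central limit theorem enters only to settle ties in the limiting distribution.

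\appendix
\appendixpage

\section{Proof of Proposition \ref{prop:main}}

In the two lemmas and in the sufficiency part, fix $\eps>0$ with $\bm\lambda+4\eps\vec{\bm 1}\in\bm\Lambda_x$. Call a table $u$ \emph{accurate} if $|u(a)-w(a)|\le\eps$ for every entry $a$, and call slot $t$ accurate if $\hat w_t$ is. Put
\[
B=(\max\cS)^2+E\|\bm A\|^2,\qquad K_0=\eps+B/(2\eps),\qquad V_t=\|\bm Q[t]\|.
\]

\begin{lemma}\label{lem:drift}
Let a slot start with queue vector $\bm q$ and an accurate table. Its service $\bm D$ and the next queue vector $\bm Q'$ satisfy
\begin{align}
E[\bm q\cdot\bm D]&\ge\bm q\cdot\bm\lambda+2\eps\|\bm q\|,\label{eq:serve}\\
E\|\bm Q'\|^2&\le(\|\bm q\|-\eps)^2\qquad\text{if }\|\bm q\|\ge K_0.\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
Every score is within $\eps\|\bm q\|$ of its true value, so the selected pair has true score at least $W(\bm q,\hc)-2\eps\|\bm q\|$. Averaging gives $E[\bm q\cdot\bm D]\ge h(\bm q)-2\eps\|\bm q\|$. By \eqref{eq:h}, $h(\bm q)\ge\bm q\cdot\bm\lambda+4\eps\|\bm q\|$, which proves \eqref{eq:serve}. Squaring \eqref{eq:queue} now gives
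\[
E\|\bm Q'\|^2\le\|\bm q\|^2+B+2E[\bm q\cdot(\bm A-\bm D)]\le\|\bm q\|^2+B-4\eps\|\bm q\|,
\]
and \eqref{eq:drift} follows because $B\le2\eps\|\bm q\|$.
\end{proof}

\begin{lemma}\label{lem:tight}
The queue lengths are tight: $\sup_tP(V_t>y)\to0$ as $y\to\infty$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. By Lemma~\ref{lem:learn}(i), almost surely only finitely many slots are inaccurate. We can therefore choose a constant $K\ge\max(K_0,V_0)$ such that the event
\[
G=\{V_t\le K\text{ in every inaccurate slot }t\}
\]
has probability at least $1-\delta$.

For $s\ge0$ and $n\ge1$, let $G_{s,n}\in\cF_{s+n}$ be the event that $V_s\le K$ and that each slot $t=s+1,\dots,s+n$ is accurate and has $V_t>K$. On $G_{s,n}$, \eqref{eq:drift} and the triangle inequality in $L^2$ give
\[
E\big[(V_{s+n+1}+\eps(n+1))^2\,\big|\,\cF_{s+n}\big]\le(V_{s+n}+\eps n)^2 .
\]
Since $G_{s,n+1}\subseteq G_{s,n}$, the quantity $E[(V_{s+n}+\eps n)^2\,\mathbf 1(G_{s,n})]$ is nonincreasing in $n$. At $n=1$ it is at most $H=E[(K+\|\bm A\|+\eps)^2]<\infty$.

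Let $y\ge K$. If $G$ occurs and $V_t>y$, then $G_{t-n,n}$ occurs, where $t-n$ is the last slot before $t$ with $V_{t-n}\le K$. By Markov's inequality,
\[
P(V_t>y)\le\delta+\sum_{n=1}^t\frac{H}{(y+\eps n)^2}\le\delta+\frac H{\eps y}.
\]
Let $y\to\infty$ and then $\delta\to0$.
\end{proof}

We use Foster's criterion in the following standard form (\cite{MT}). Let $M$ be a transition matrix on a countable set, with a state $o$ that is reachable from every state and has $M(o,o)>0$. Suppose that a function $L\ge0$ satisfies $ML<\infty$ everywhere and $ML\le L-1$ outside a finite set. Then there is a probability distribution $\pi$ such that $M^m(\bm q',\bm q)\to\pi(\bm q)$ as $m\to\infty$, for all states $\bm q'$ and $\bm q$.

\begin{proof}[Proof of Proposition \ref{prop:main}]
\emph{(Sufficiency)} Let $M_u$ be the transition matrix of the queue vector when the policy's table is held at $u$. Each row depends on $u$ only through finitely many signs. Hence, with $Z$ from Lemma~\ref{lem:learn}, each row of $M_{w+\tau Z}$ is constant for small $\tau>0$. This defines a random transition matrix $M=\lim_{\tau\downarrow0}M_{w+\tau Z}$.

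Every row of $M$ comes from an accurate table, so Lemma~\ref{lem:drift} applies to it. By \eqref{eq:serve}, from any $\bm q\ne\bm 0$ a nonempty queue receives service with positive probability. As $P(\bm A=\bm 0)>0$, the state $\bm 0$ is reachable from every state, and $M(\bm 0,\bm 0)>0$. By \eqref{eq:drift}, Foster's criterion holds with $L(\bm q)=\|\bm q\|^2/\eps^2$. Let $\pi$ be the resulting limit distribution, which depends on $Z$. We show that the law of $\bm Q[t]$ converges to $E\pi$.

Fix $m$. From time $t$, run a copy of the system for $m$ slots with the same channels, estimates, arrivals and randomization, but with its table held at $\hat w_t$. For any $y$, the two systems agree unless, within this window, the norm of $\bm Q$ exceeds $y$, or one of the finitely many signs used at states of norm at most $y$ changes. The first event has arbitrarily small probability for large $y$, uniformly in $t$, by Lemma~\ref{lem:tight}. The probability of the second tends to $0$ as $t\to\infty$, because the limit in Lemma~\ref{lem:learn}(ii) does not depend on $j$. Hence
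\[
P(\bm Q[t+m]=\bm q)=E\big[M_{\hat w_t}^m(\bm Q[t],\bm q)\big]+o(1)
\ge E\Big[\min_{\bm q'\in F}M_{\hat w_t}^m(\bm q',\bm q)\Big]-\delta+o(1),
\]
where $\delta\in(0,1)$ is arbitrary and $F$ is a finite set with $P(\bm Q[t]\notin F)\le\delta$ for all $t$.

The minimum is an increasing limit of functions of finitely many signs: count only the $m$-step paths that stay in a ball, and let its radius grow. Lemma~\ref{lem:learn}(ii) and monotone convergence therefore give
\[
\liminf_{t\to\infty}P(\bm Q[t]=\bm q)\ge E\Big[\min_{\bm q'\in F}M^m(\bm q',\bm q)\Big]-\delta .
\]
Let $m\to\infty$, using bounded convergence, and then $\delta\to0$. We obtain $\liminf_tP(\bm Q[t]=\bm q)\ge E\pi(\bm q)$ for every $\bm q$. These lower bounds sum to one. Summing them over any set and over its complement shows that the law of $\bm Q[t]$ converges to $E\pi$.

\medskip
\emph{(Necessity)} Let $\bm\lambda\notin\bm\Lambda_x$. This set is compact and convex, so by \eqref{eq:h} there is a $\bm\beta$ with $\bm\beta\cdot\bm\lambda>h(\bm\beta^+)$. Put $\bm q=\bm\beta^+$. Since $\bm\lambda\ge\bm 0$, the number $\kappa=\bm q\cdot\bm\lambda-h(\bm q)$ is positive. By \eqref{eq:queue},
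\[
\bm q\cdot\bm Q[t]\ge\sum_{s<t}\bm q\cdot(\bm A[s]-\bm D[s]).
\]
Whatever pair is served, $E[\bm q\cdot\bm D[s]\mid\cF_s]\le h(\bm q)$, so each summand has conditional mean at least $\kappa$. After subtraction of these means, the summands are orthogonal and have uniformly bounded variance. Chebyshev's inequality gives $P(\bm q\cdot\bm Q[t]\le\kappa t/2)\to0$. This is impossible if every queue converges in distribution.
\end{proof}

\section{Failure of Convergence without Arrival-Free Slots}

We show that the condition $P(\bm A=\bm 0)>0$ cannot simply be removed. Take $N=2$, $\cS=\{2,4\}$, $C_1\equiv2$ and $C_2\equiv4$, with estimates uniform on $\cS$. Let $x^i_c=\gamma=1/5$ and $\bm A[t]\equiv(1,1)$. The arrival rate lies in the interior of
\[
\bm\Lambda_x=(1-\gamma)\bm\Lambda=\{\bm\lambda\ge\bm 0:\ \lambda_1/2+\lambda_2/4\le4/5\}.
\]
The table is exact once every entry has been sampled. Choose $T\ge1$ such that this happens before slot $T$ with probability at least $3/4$, and start from $Q_1[0]=2T$.

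Before slot $T$ we have $Q_1[t]\ge2$. From then on, an exact table serves user~1 only if $2Q_1[t]\ge4Q_2[t]\ge4$. Since $D_1[t]\in\{0,2\}$, with probability at least $3/4$ the positive part in \eqref{eq:queue} is never active for user~1. On that event $Q_1[t]\equiv t\pmod 2$ for all $t$. The probability that $Q_1[t]$ is even is therefore at least $3/4$ at even times and at most $1/4$ at odd times, so $Q_1[t]$ has no limiting distribution.

\begin{thebibliography}{99}

\bibitem{TE92}
L. Tassiulas, A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Transactions on Automatic Control,} vol. 37, no. 12, pp. 1936--1948, 1992.

\bibitem{TE93}
L. Tassiulas, A. Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' \emph{IEEE Transactions on Information Theory,} vol. 39, no. 2, pp. 466--478, 1993.

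\bibitem{OMES}
W. Ouyang, S. Murugesan, A. Eryilmaz, N. B. Shroff, ``Scheduling with rate adaptation under incomplete knowledge of channel/estimator statistics,'' \emph{arXiv:1008.1828,} 2010.

\bibitem{Neely}
M. J. Neely, ``Max weight learning algorithms with application to scheduling in unknown environments,'' \emph{arXiv:0902.0630,} 2009.

\bibitem{KAASS}
S. Krishnasamy, P. T. Akhil, A. Arapostathis, R. Sundaresan, S. Shakkottai, ``Augmenting Max-Weight with explicit learning for wireless scheduling with switching costs,'' \emph{arXiv:1808.01618,} 2018.

\bibitem{YSY}
Z. Yang, R. Srikant, L. Ying, ``Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB,'' \emph{arXiv:2209.01126,} 2022.

\bibitem{FLW}
D. Freund, T. Lykouris, W. Weng, ``The transient cost of learning in queueing systems,'' \emph{arXiv:2308.07817,} 2023.

\bibitem{PR}
R. Pemantle, J. S. Rosenthal, ``Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$,'' \emph{Stochastic Processes and their Applications,} vol. 82, pp. 143--155, 1999.

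\bibitem{Hajek}
B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability,} vol. 14, pp. 502--525, 1982.

\bibitem{AIM}
S. Aspandiiarov, R. Iasnogorodski, M. Menshikov, ``Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant,'' \emph{Annals of Probability,} vol. 24, pp. 932--960, 1996.

\bibitem{RR}
G. O. Roberts, J. S. Rosenthal, ``Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms,'' \emph{Journal of Applied Probability,} vol. 44, pp. 458--475, 2007.

\bibitem{FMP}
G. Fort, E. Moulines, P. Priouret, ``Convergence of adaptive and interacting Markov chain Monte Carlo algorithms,'' \emph{Annals of Statistics,} vol. 39, no. 6, pp. 3262--3289, 2011.

\bibitem{MT}
S. P. Meyn, R. L. Tweedie, \emph{``Markov chains and stochastic stability,''} Springer, 1993, Chapters 11 and 13.

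\end{thebibliography}
\end{document}
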